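# Efficient learning of nearest-box classifiers in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nearest-box classifier gives a point the category of the closest of $B$ labeled boxes. Known error bounds show that roughly $B$ examples are enough to learn such a classifier, but they do not say how to fit the data. For the known polynomial-time methods, the exponent of $B$ in the sample bound grows with the dimension. We show that, in each fixed dimension and for each fixed $\eta>0$, nearest-box classifiers under the Manhattan metric, or any fixed polyhedral norm, can be learned to error $\epsilon$ from $\tilde O(B^{1+\eta}/\epsilon)$ examples, using $\tilde O(B^{3+\eta}/\epsilon)$ arithmetic operations. No margin and no assumption on the distribution are needed, and any algorithm requires $\Omega(B/\epsilon)$ examples. If no classifier fits exactly, we obtain error within a factor $O(B^\eta)$ of the best sample error, plus a term that vanishes as the sample grows. The output is a vote of box-based rules, not itself a nearest-box classifier, and the hidden constants depend on the dimension, the norm and $\eta$.

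*Keywords:* Multi-category classification, box clustering, decision lists, efficient learning, generalization error.

## 1. Nearest-box classifiers and the cost of learning them

Boxes are among the simplest descriptions of a group of data points, and a nearest-neighbor rule turns any collection of labeled boxes into a classifier on the whole domain. Felici *et al.* [15] proposed classifiers of this kind, together with a clustering heuristic that trades sample error against the number of boxes. Anthony and Ratsaby [3] bounded their generalization error in terms of the same two quantities and the margin. Those bounds apply once a good classifier with few boxes has been found, and the heuristic is not guaranteed to find one. In this paper we show that, in fixed dimension, an efficient algorithm attains almost the same dependence on the number of boxes.

A *box* is a set $\{x\in\mathbb R^n: u_i\le x_i\le v_i,\ 1\le i\le n\}$. Suppose that each of $B$ boxes has a category in $[C]=\{1,\dots,C\}$, where $2\le C\le B$. The corresponding *nearest-box classifier* assigns to $x$ the category of the box closest to $x$, with ties resolved by a fixed order on the boxes. We write $H_B$ for the set of these classifiers. Distance is measured in the Manhattan metric, as in [3, 15], or in any fixed norm whose unit ball is a polytope. The boxes may overlap, and they may be single points.

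By [3], a classifier with $B$ boxes in $[0,1]^n$ that has Manhattan margin $\gamma$ on $m$ random examples has, with high probability, error of order
$$\frac{nB\log(2n/\gamma)+B\log C}{m}.$$
The linear dependence on $B$ cannot be removed. Boxes that are single points shatter $B-2$ points, so learning $H_B$ to error $\epsilon$ needs $\Omega(B/\epsilon)$ examples [14].

For plain unions of boxes in fixed dimension, greedy covering achieves nearly this sample size in polynomial time [10]. Gottlieb *et al.* [18] use the same method for polyhedra with a constant margin. It works because some simple region contains a $1/B$ share of one category and nothing of the others. The territory of a box in a nearest-box classifier is not simple: it depends on all the other boxes. Even for single points under the supremum metric, the resulting partition can have order $B^{\lceil n/2\rceil}$ faces [11].

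One can instead regard the classifier as a Boolean combination of $O(B^2)$ halfspaces and apply the algorithm of Bshouty *et al.* [12]. This gives sample and time bounds of the form $B^{O(n)}$.

The same difficulty arises for decision lists whose tests are boxes. Rivest's algorithm [23] finds a consistent list but does not control its length. The attribute-efficient bounds of [13, 20] are exponential in the number of label alternations or in a power of the length. For the special case of comparing pairs of items in an unknown order, near-optimal efficient learning is known [19]. Other recent work concerns halfspaces in high dimension [1, 22] and box partitions with queries [9]. We know of no earlier polynomial-time algorithm, for nearest-box classifiers or for decision lists of boxes, whose sample bound has an exponent independent of $n$.

For fixed $n$ and any fixed $\eta>0$, we obtain exponent $1+\eta$ in the sample size and $3+\eta$ in the running time (Theorem 2.3). We also allow errors on the sample, at the price of a factor $O(B^\eta)$, and an unknown number of boxes (Theorem 2.10). The algorithm does not output a member of $H_B$.

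The proof represents the sample by a bounded number of partitions. It then uses a transportation problem to reduce comparisons of distances to an unknown ranking of the cells of these partitions. We can predict labels in any cell that outranks the other cells at nearly all of its points. There may be very few such cells, just as a path with increasing values on its vertices has only one local maximum. However, if alternate edges of the path are deleted, then half of the vertices are local maxima, whatever the values. Our main step is an analogue of this for any bounded number of partitions: without knowing the ranking, we can efficiently find a large subset of the sample on which *every* ranking has many such cells.

## 2. Generalization error bounds for an efficient algorithm

We work with a class that contains both the nearest-box classifiers and the decision lists of boxes. We first treat samples that some classifier fits exactly, and then the general case. Running time counts arithmetic operations and comparisons on real numbers.

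### 2.1. Samples that can be classified without error

Fix a finite nonempty set $V\subseteq\mathbb R^n$.

**Definition 2.1.** *A $V$-box is a set $\{x:\langle v,x\rangle\in I_v\text{ for all }v\in V\}$, where the $I_v$ are intervals, possibly unbounded. A rule consists of a $V$-box, a category, and a score $x\mapsto\langle s,x\rangle+w$, with slope $s\in V$ and constant $w\in\mathbb R$. A list of rules whose $V$-boxes cover $\mathbb R^n$ classifies $x$ by the rule of greatest score among those whose $V$-box contains $x$, ties going to the earliest rule. We write $\mathcal R_B$ for the set of classifiers given by at most $B$ rules.*

Decision lists of boxes are obtained by taking $V=\{0,e_1,\dots,e_n\}$, slopes $0$, and decreasing constants.

**Lemma 2.2.** *For each polyhedral norm on $\mathbb R^n$ there are a finite set $V$ and an integer $c$ such that $H_B\subseteq\mathcal R_{cB}$ for all $B$. For the Manhattan metric one may take $c=3^n$.*

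**Proof:** Let $Q$ be the unit ball of the dual norm. The distance from $x$ to a box $I$ is
$$d(x,I)=\max_{s\in Q}\Big(\langle s,x\rangle-\max_{y\in I}\langle s,y\rangle\Big).$$
The expression in brackets is linear in $s$ on each orthant. So we may restrict $s$ to the finite set $W$ of vertices of the intersections of $Q$ with the orthants. This set contains $0$, and for the Manhattan metric it is $\{-1,0,1\}^n$.

Put $V=W-W$. The points at which a given $s\in W$ attains the maximum form a $V$-box, on which $-d(x,I)$ is affine with slope $-s\in V$. Each box can therefore be replaced by $|W|$ rules. □

We use the usual PAC model. A sample $\mathbf z=((x_1,y_1),\dots,(x_m,y_m))$, with $m\ge2$, is drawn independently from a probability measure $P$ on $\mathbb R^n\times[C]$. The error of a classifier $h$ is $\mathrm{er}_P(h)=P(h(x)\ne y)$. Its sample error $E_{\mathbf z}(h)$ is the proportion of $\mathbf z$ that it misclassifies.

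**Theorem 2.3.** *Fix $n$, $V$ and $\eta\in(0,1)$. There are a constant $c$ and a randomized algorithm which, given $\mathbf z$, $B\ge C$ and $\delta\in(0,1)$, outputs a classifier $\hat h$ with the following property. For every $P$, with probability at least $1-\delta$, if some $h\in\mathcal R_B$ has $E_{\mathbf z}(h)=0$, then $E_{\mathbf z}(\hat h)=0$ and*
$$\mathrm{er}_P(\hat h)\le\frac cm\left(B^{1+\eta}\ln^2m+\ln\frac1\delta\right).$$
*The algorithm uses at most $c\,(B^{3+\eta}+mB^{1+\eta})\ln^3(m/\delta)$ operations. The classifier $\hat h$ can be stored in $cB^{1+\eta}\ln m$ numbers and evaluated with as many operations.*

By Lemma 2.2, the theorem also holds with $H_B$ in place of $\mathcal R_B$. Taking $m=\tilde O(B^{1+\eta}/\epsilon)$ gives the bounds in the abstract.

### 2.2. Proof of Theorem 2.3

We begin with three lemmas on partitions of a finite set. From these we construct a classifier that does slightly better than guessing, and we then apply boosting.

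Fix an integer $L\ge1$ and a number $\alpha\le2^{-L-4}$ that is the reciprocal of a positive integer. Put
$$\alpha_L=\alpha,\qquad \alpha_{j-1}=\alpha_j^6\quad(2\le j\le L),\qquad\theta_j=M^{-\alpha_j}\quad(1\le j\le L),$$
where the integer $M$ is large in terms of $L$ and $\alpha$. In particular,
$$\theta_1\le\frac1{8L},\qquad\theta_{j+1}\le\theta_j^{10}.\tag{1}$$

Let $X$ be a nonempty finite set with $L$ partitions, indexed by *types* $\tau\in[L]$. Their blocks are called *cells*. Cells of different types are regarded as distinct, even if they are equal as sets.

For nonempty $A\subseteq[L]$, a set is *$A$-closed* if, for each $\tau\in A$, it is a union of cells of type $\tau$. The minimal nonempty $A$-closed sets partition $X$, and we call them *$A$-components*. If $F\subseteq A$, each $A$-component is a union of $F$-components. When we pass to a subset of $X$, we restrict the partitions to it and form the components afresh.

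**Definition 2.4.** *The set $X$ is mixing if the following holds whenever $\emptyset\ne F\subseteq[L]$, $\tau\in[L]\setminus F$ and $j=|F|+1$. If $K$ is an $(F\cup\{\tau\})$-component, $S\subseteq K$ is $F$-closed and $S'\subseteq K$ is $\{\tau\}$-closed, then*
$$|S\cup S'|\le\theta_j^{1/2}|K|\quad\Longrightarrow\quad|S\cap S'|\le\theta_{j-1}^4|S\cup S'|.$$

**Lemma 2.5.** *Suppose that $X$ is mixing, that its cells are given distinct real values, and that $N\subseteq X$. Call a cell $a$ dominant if all but at most $\theta_1^2|a|$ of its points lie outside $N$ and in no cell of greater value. Then the dominant cells cover at least $\theta_L^2|X|-|N|$ points.*

**Proof:** Call a cell *$(A,N)$-dominant* if its type is in $A$ and it satisfies the definition when only cells with types in $A$ are considered.

Let $K$ be an $A$-component and let $j=|A|$. Take the cells in $K$ with types in $A$, in decreasing order of value, until they cover at least $\theta_j|K|$ points. Let $t_A(K)$ be the value of the last cell taken. We prove the following claim for all $N$, by induction on $j$.

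*If $|N\cap K|\le\theta_j^2|K|$, then $K$ contains an $(A,N)$-dominant cell of value at least $t_A(K)$.*

If $j=1$, then $K$ is itself such a cell. Suppose that $j\ge2$. Put $t=t_A(K)$ and let $a$ be the cell of value $t$. For $\tau\in A$, let $U_\tau$ be the union of the cells of type $\tau$ in $K$ with value greater than $t$, and write $U_F=\bigcup_{\tau\in F}U_\tau$. Then
$$|U_A|<\theta_j|K|\le|U_A|+|a|.$$
If $|U_A|\le\theta_1^2\theta_j|K|/4$, then $|a|\ge\theta_j|K|/2$, and by (1),
$$|U_A|+|N\cap K|\le\theta_1^2\theta_j|K|/2\le\theta_1^2|a|.$$
In this case $a$ is the required cell. We may therefore assume that
$$|U_A|>\theta_1^2\theta_j|K|/4.\tag{2}$$

For nonempty $F\subseteq A$, call an $F$-component $K'\subseteq K$ *full* if $|U_F\cap K'|\ge\theta_{|F|}|K'|$. Let $J_F$ be the union of the full $F$-components. Then $J_{\{\tau\}}=U_\tau$ and $J_A=\emptyset$.

Choose $F$ to maximize $|J_F|/\theta_{|F|}$, and put $J=J_F$ and $k=|F|$. The maximum is positive, so $k<j$. By maximality and (1),
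$$|U_\tau|\le|J|/\theta_k\quad(\tau\in A),\qquad|J_{F\cup\{\tau\}}|\le\theta_k^9|J|\quad(\tau\in A\setminus F).\tag{3}$$

Fix $\tau\in A\setminus F$, and let $K''\subseteq K$ be an $(F\cup\{\tau\})$-component that is not full. The set $S=J\cap K''$ is $F$-closed and has size at most $|U_F\cap K''|/\theta_k$. The set $S'=U_\tau\cap K''$ is $\{\tau\}$-closed. As $K''$ is not full,
$$|S\cup S'|\le\frac{2\theta_{k+1}}{\theta_k}|K''|\le\theta_{k+1}^{1/2}|K''|.$$
Mixing now gives $|S\cap S'|\le\theta_k^4|S\cup S'|$. Summing over all such $K''$ and using (3), we obtain
$$|J\cap U_\tau|\le\theta_k^4\big(|J|+|U_\tau|\big)+|J_{F\cup\{\tau\}}|\le3\theta_k^3|J|.$$

By (2) and (3), $|J|\ge\theta_k|U_A|/L\ge\theta_k^3\theta_j|K|/(4L)$. Hence
$$|N\cap J|\le\theta_j^2|K|\le4L\theta_j\theta_k^{-3}|J|\le4L\theta_k^7|J|.$$
Put $N'=N\cup U_{A\setminus F}$. The last two displays show that
$$|N'\cap J|\le7L\theta_k^3|J|\le\theta_k^2|J|.$$
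So some full $F$-component $K'$ has $|N'\cap K'|\le\theta_k^2|K'|$.

Since $K'$ is full, $t_F(K')>t$. By induction, $K'$ contains an $(F,N')$-dominant cell of value greater than $t$. At a point of $K\setminus N'$, every cell with type in $A\setminus F$ has value at most $t$. The cell we have found is therefore $(A,N)$-dominant, which proves the claim.

Finally, let $D$ be the union of the dominant cells. If $|N\cup D|\le\theta_L^2|X|$, then the claim applies to some $[L]$-component with $N\cup D$ in place of $N$. It yields a dominant cell with a point outside $D$, which is impossible. □

Next we need to detect a failure of mixing. The following lemma adapts the random-walk method for finding small non-expanding sets [5, 21].

**Lemma 2.6.** *Let $\mathcal P$ and $\mathcal Q$ be partitions of a set of at most $M$ points, and let $r$ be a positive integer. In $O(rM^2\ln M)$ operations one can search a family of pairs $(T,T')$, computing $|T\cap T'|$ and $|T\cup T'|$ for each, where $T$ is a union of blocks of $\mathcal P$ and $T'$ is a union of blocks of $\mathcal Q$. The family has the following property. Suppose that $\zeta>0$ and that $S,S'$ are unions of blocks of $\mathcal P,\mathcal Q$ respectively, with $|S\cap S'|>\zeta|S\cup S'|$. Then some pair in the family satisfies*
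$$0<|T\cap T'|\le8M^{1/r}\zeta^{-4r}|S|,\qquad|T\cap T'|\ge\tfrac18M^{-1/r}|T\cup T'|.$$

**Proof:** Let $\Phi$ and $\Psi$ be the operators that average a function over the blocks of $\mathcal P$ and of $\mathcal Q$. They are orthogonal projections for the usual inner product. For each point $x$, form
$$f_0=\Phi\mathbf 1_x,\quad f_1=\Psi f_0,\quad f_2=\Phi f_1,\quad\dots,\quad f_{2r}=(\Phi\Psi\Phi)^r\mathbf 1_x.$$
These functions are nonnegative and each sums to $1$. The family consists of the pairs of level sets $\{f_l\ge t\}$ and $\{f_{l+1}\ge t\}$, in the appropriate order, for all $x$, $l$ and $t>0$. For each $x$ and $l$, sorting gives the required sizes for all $t$.

Given $S$ and $S'$, the Cauchy–Schwarz inequality shows that
$$\langle\mathbf 1_S,\Phi\Psi\Phi\mathbf 1_S\rangle=\|\Psi\mathbf 1_S\|^2\ge\frac{|S\cap S'|^2}{|S'|}\ge\zeta^2|S|.$$
Since $\Phi\Psi\Phi$ is positive semidefinite, Jensen's inequality gives $\langle\mathbf 1_S,(\Phi\Psi\Phi)^r\mathbf 1_S\rangle\ge\zeta^{2r}|S|$. So, for some starting point $x\in S$, the sum of $f_{2r}$ over $S$ is at least $\zeta^{2r}$. For this $x$ we have $\|f_{2r}\|^2\ge\zeta^{4r}/|S|$.

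Also $1\ge\|f_0\|^2\ge\dots\ge\|f_{2r}\|^2\ge1/M$. With $\lambda=M^{-1/(2r)}$, some consecutive functions $f=f_l$ and $g=f_{l+1}$ therefore satisfy
$$\langle f,g\rangle=\|g\|^2\ge\lambda\|f\|^2,\qquad\|f\|^2\ge\zeta^{4r}/|S|.$$
Let $I(t)$ and $U(t)$ be the sizes of the intersection and union of $\{f\ge t\}$ and $\{g\ge t\}$. Then
$$\int_0^\infty2tU(t)\,dt=\|\max(f,g)\|^2\le2\|f\|^2,$$
$$\int_0^\infty2tI(t)\,dt=\|\min(f,g)\|^2\ge\frac{\langle f,g\rangle^2}{\|\max(f,g)\|^2}\ge\frac{\lambda^2}2\|f\|^2.$$
Put $t_0=\lambda^2\|f\|^2/8$. Since $tI(t)\le1$, the range $t\le t_0$ contributes at most $\lambda^2\|f\|^2/4$ to the second integral. It follows that $I(t)\ge\lambda^2U(t)/8>0$ for some $t\ge t_0$. For this $t$ we also have $I(t)\le1/t_0\le8\lambda^{-2}\zeta^{-4r}|S|$. □

We can now find a large mixing subset. Passing to a subfamily that is regular for every set of types is in the spirit of Füredi's intersection lemma [17], although the property needed here is different.

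**Lemma 2.7.** *Let $X_0$ be a nonempty set of at most $M$ points with $L$ partitions. In $O(M^3\ln M)$ operations one can find a mixing subset $X$ with $|X|\ge M^{-\alpha}|X_0|$. One can also attach a record of $O(\ln M)$ bits to each cell, so that a fixed test on the records of the $L$ cells containing a point of $X_0$ decides whether that point is in $X$. The implied constants depend only on $L$ and $\alpha$.*

**Proof:** We maintain a set $Y_0$ and numbers $s_A$, for $|A|\ge2$, such that every $A$-component of $Y_0$ has at most $s_A$ points. Initially $Y_0=X_0$ and $s_A=M$. These bounds remain valid on passing to a subset.

A *stage* starts with $Y=Y_0$. For each nonempty $F$ and each $\tau\notin F$, put $A=F\cup\{\tau\}$ and $j=|A|$. Apply Lemma 2.6, with $r=\alpha_j^{-3}$, to the partitions of $Y$ into $F$-components and into cells of type $\tau$. Look for a pair with
$$0<|T\cap T'|\le M^{-\alpha_j/4}s_A,\qquad|T\cap T'|\ge\tfrac18M^{-\alpha_j^3}|T\cup T'|.\tag{4}$$
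If one is found, set aside $T\cap T'$ as a *piece* with *tag* $A$, and delete $T\cup T'$ from $Y$. Repeat until no such pair is found for any $F$ and $\tau$.

If now $|Y|\ge|Y_0|/2$, output $X=Y$. This set is mixing. Indeed, a violation of Definition 2.4 would have $|S|\le\theta_j^{1/2}s_A$. Lemma 2.6 with $\zeta=\theta_{j-1}^4$ would then supply a pair satisfying (4), because
$$8M^{1/r}\zeta^{-4r}\theta_j^{1/2}=8M^{17\alpha_j^3-\alpha_j/2}\le M^{-\alpha_j/4}.$$

Otherwise, some tag $A$, with $|A|=j$ say, accounts for at least $2^{-L-1}|Y_0|$ deleted points. Replace $Y_0$ by the union of the pieces with this tag. By (4), the proportion of $Y_0$ retained is at least $2^{-L-4}M^{-\alpha_j^3}\ge M^{-2\alpha_j^3}$.

When one of these pieces was set aside, every cell that met it and had its type in $A$ was deleted entirely from the current set $Y$. So no such cell meets two of the pieces, and every $A$-component of the new $Y_0$ lies within one piece. We may therefore multiply $s_A$ by $M^{-\alpha_j/4}$ and begin another stage.

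Since $s_A\ge1$ throughout, the tag $A$ is selected at most $4/\alpha_j$ times. The number of stages is thus bounded, and
$$|X|\ge\tfrac12M^{-2^{L+3}\alpha^2}|X_0|\ge M^{-\alpha}|X_0|.$$
Each stage makes at most $M$ deletions, which gives the running time.

It remains to define the records. Say that a deletion *removes* the cells with types in $F$ that meet $T$, and the cells of type $\tau$ that meet $T'$. A cell is removed at most once in each stage. For each stage, its record holds the serial number and tag of the deletion that removed it, if there was one. It also holds the tag selected at the end of that stage, or a mark that the stage was the last.

A point of $Y_0$ is deleted by the earliest deletion that removes one of its cells, and it remains in $Y$ if there is none. It lies in the corresponding piece exactly when that deletion removes all its cells with types in the tag. So the records determine the fate of the point at every stage. □

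We now return to classification. From here on, implied constants depend only on $n$, $V$ and $\eta$. Put $\sigma=\eta/20$. For a set $\mathcal G$ of functions, the growth function $\Pi_{\mathcal G}(m)$ is the greatest number of distinct restrictions of members of $\mathcal G$ to a set of $m$ points.

The next proof uses the multilevel grids of range searching [8]. It also uses balancing by additive weights, as in [6], which plays a role like that of Forster's rescaling for halfspaces [16].

**Proposition 2.8.** *For all large $M$ there is a set $\mathcal G_M$ of functions $\mathbb R^n\to\{-1,1\}$, each of which can be stored and evaluated at cost $O(M^{1-\sigma})$, such that*
$$\ln\Pi_{\mathcal G_M}(m)=O\big(M^{1-\sigma}\ln(mM)\big).$$
*There is also an algorithm which, given $M$ examples $(x_i,y_i)$ with $y_i\in\{-1,1\}$, outputs some $g\in\mathcal G_M$ in $O(M^3\ln M)$ operations. If $B\le M^{1-3\sigma}$ and some $\{-1,1\}$-valued $h\in\mathcal R_B$ misclassifies at most $M^{1-\sigma}$ of the examples, then*
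$$\sum_{i=1}^My_ig(x_i)\ge M^{1-\sigma/4}.$$

**Proof:** *The partitions.* Put $\nu=\lceil2|V|/\sigma\rceil$ and $b=\lceil M^{1/\nu}\rceil$. For each $v\in V$, rank the distinct values of $\langle v,x_i\rangle$ as $0,1,2,\dots$. For $0\le l<\nu$, divide the ranks into consecutive blocks of length $b^l$, the blocks of *level* $l$. Every interval of ranks is a union of at most $2b\nu$ blocks.

A type $\tau$ consists of a level for each $v\in V$ and a slope $s_\tau\in V$. There are $L_0=|V|\nu^{|V|}$ types. Two indices in $[M]$ share a cell of type $\tau$ if, for every $v$, their ranks lie in the same block of the specified level. Write $a_\tau(i)$ for the cell of type $\tau$ containing $i$, and put $u_\tau(i)=\langle s_\tau,x_i\rangle$.

The indices of the points in any $V$-box form a union of at most $(2b\nu)^{|V|}\le M^\sigma$ cells, whose types can be given any prescribed slope. Conversely, each cell consists of the indices of the points in some $V$-box.

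*The algorithm.* Call a cell *large* if it has at least $M^\sigma$ elements. There are at most $L_0M^{1-\sigma}$ large cells. For each index $i$, consider the set of types $\tau$ for which $a_\tau(i)$ is large. Let $A_0$ be the most frequent such set, and let $X_0$ be the set of indices for which it occurs. Then $|X_0|\ge2^{-L_0}M$. If $A_0$ is empty, output a constant function.

Otherwise put $L=|A_0|$ and apply Lemma 2.7 to $X_0$ and the types in $A_0$, with a fixed $\alpha\le\min(\sigma/16,2^{-L_0-4})$. Restrict the cells with these types to the resulting set $X$.

Now solve the following transportation problem, in variables $\pi_{i\tau}\ge0$ for $i\in X$ and $\tau\in A_0$. Maximize $\sum_{i,\tau}\pi_{i\tau}u_\tau(i)$ subject to
$$\sum_{\tau\in A_0}\pi_{i\tau}=1\quad(i\in X),\qquad\sum_{i\in a}\pi_{i\tau}=\frac{|a|}L\quad(a\text{ a cell of }X\text{ of type }\tau).$$
The choice $\pi_{i\tau}=1/L$ is feasible. After multiplication by $L$ this is an assignment problem of size $L|X|$, and the Hungarian method solves it and its dual in $O(M^3)$ operations.

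By complementary slackness, the dual solution gives a *price* $p(a)$ for each cell, such that $\pi_{i\tau}>0$ only if $\tau$ maximizes
$$u_\tau(i)+p(a_\tau(i))\tag{5}$$
over $A_0$. For a cell $a$ of type $\tau$, let $G(a)$ be the set of $i\in a$ for which $\tau$ attains this maximum, ties included. Since $\pi_{i\tau}\le1$, we have $|G(a)|\ge|a|/L$.

Put $\Delta(a)=|\sum_{i\in G(a)}y_i|$, and choose the type $\tau^*$ whose cells have the greatest total $\Delta$. On each of the disjoint sets $G(a)$ of this type, let $g$ take the majority label. On all remaining indices together, let it take their majority label, which we call the default. Then
$$\sum_{i=1}^My_ig(x_i)\ge\frac1L\sum_a\Delta(a),\tag{6}$$
where the sum is over all cells of $X$.

*The class $\mathcal G_M$.* To extend $g$ to $\mathbb R^n$, store $A_0$, $\tau^*$ and the default label. For each large cell, store a $V$-box defining it, together with its type, record, price and label, using a dummy value for any of these that is undefined.

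Given $x$, find for each type the first stored $V$-box containing $x$, if there is one. Check that the types found are exactly those in $A_0$, that the records pass the test of Lemma 2.7, and that $\tau^*$ maximizes $\langle s_\tau,x\rangle$ plus the price. If all three checks succeed, output the label of the box of type $\tau^*$. Otherwise output the default. This reproduces $g$ on the examples.

Let $\mathcal G_M$ consist of the constants and all functions computed in this way from at most $k=\lfloor L_0M^{1-\sigma}\rfloor$ stored $V$-boxes. On $m$ points, the $V$-boxes have at most $(m+1)^{2|V|k}$ patterns of membership. The discrete data can be chosen in $M^{O(k)}$ ways. Once these are fixed, the outputs depend on the signs of at most $mL_0^2$ affine functions of the $k$ prices, and there are at most $(2mL_0^2+1)^k$ such sign patterns. This proves the bound on the growth function.

*The correlation.* Let $h$ be as in the statement. Perturb its constants so that no two rules tie at any $x_i$, without changing any $h(x_i)$. Decompose the $V$-box of each rule into at most $M^\sigma$ cells of $[M]$ whose types have the slope of the rule. Call these cells *relevant*. There are at most $M^{1-2\sigma}$ of them, and they cover $[M]$.

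Give a relevant cell $a$ the greatest constant $w(a)$ among the rules that use it, and the category of that rule. Give every other cell a sufficiently negative constant $w(a)$. Then, whenever $\tau$ maximizes
$$u_\tau(i)+w(a_\tau(i))\tag{7}$$
over all types, the cell $a_\tau(i)$ is relevant and has category $h(x_i)$.

At most $M^{1-\sigma}$ indices lie in a relevant cell that is not large. In particular, $A_0$ is not empty. Let $N$ consist of the indices in $X$ that lie in such a cell or are misclassified by $h$, so that $|N|\le2M^{1-\sigma}$. For $i\in X\setminus N$, the maximum in (7) is attained in $A_0$.

Rank the cells of $X$ by $w(a)-p(a)$, breaking ties arbitrarily, and apply Lemma 2.5. Suppose that $i\in G(a)\setminus N$ and that $a$ is the highest-ranked cell containing $i$. Among the types in $A_0$, the type of $a$ maximizes both (5) and $w(a_\tau(i))-p(a_\tau(i))$. It therefore maximizes their sum, which is (7). Hence $y_i=h(x_i)$ is the category of $a$.

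It follows that each dominant cell has
$$\Delta(a)\ge|G(a)|-2\theta_1^2|a|\ge\frac{|a|}{2L}.$$
By (6) and Lemma 2.5,
$$\sum_{i=1}^My_ig(x_i)\ge\frac{\theta_L^2|X|-|N|}{2L^2}\ge\frac{2^{-L_0}M^{1-3\alpha}-2M^{1-\sigma}}{2L_0^2}.$$
Since $3\alpha<\sigma/4$, this is at least $M^{1-\sigma/4}$ for large $M$. □

We shall use two standard inequalities, for which see [2] and [4] respectively. Suppose that the error sets $\{(x,y):g(x)\ne y\}$ of a class of classifiers have growth function $\Pi$. For a random sample of length $m$,
$$P^m\big(\exists g:\ |\mathrm{er}_P(g)-E_{\mathbf z}(g)|\ge t\big)\le4\Pi(2m)e^{-t^2m/8}.\tag{8}$$
Also, with probability at least $1-\delta/2$, every $g$ in the class satisfies
$$\mathrm{er}_P(g)\le2E_{\mathbf z}(g)+\frac4m\ln\frac{8\Pi(2m)}\delta.\tag{9}$$

Given $B$, let $M=\max(M_0,\lceil B^{1/(1-3\sigma)}\rceil)$, where $M_0$ is a sufficiently large constant. Then $M=O(B^{1+4\sigma})$. Put $\ell=\lceil\log_2C\rceil$. The boosting method in the next proof is that of Barak, Hardt and Kale [7].

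**Proposition 2.9.** *There is an algorithm, with the time and storage bounds of Theorem 2.3, which takes $\mathbf z$, $B\ge C$, $\delta$ and $q\in[m]$ and outputs $\hat h$ such that, with probability at least $1-\delta$, both of the following hold.*

*(a) For a constant $c_0$ depending only on $n$, $V$ and $\eta$,*
$$\mathrm{er}_P(\hat h)\le2E_{\mathbf z}(\hat h)+\frac{c_0}m\left(B^{1+\eta}\ln^2m+\ln\frac1\delta\right).$$

*(b) If some $h\in\mathcal R_B$ misclassifies at most $qM^{-\sigma}/4$ sample points, then $\hat h$ misclassifies at most $\ell(q-1)$.*

**Proof:** Encode the categories by $\ell$ signs and learn each sign separately. A predicted string that encodes no category is read as category $1$. Each sign of $h$ is a two-category classifier in $\mathcal R_B$ with no more errors than $h$. So, for (b), we may suppose that $y_i\in\{-1,1\}$ and aim for at most $q-1$ errors.

Let $\mathcal K$ be the set of probability distributions on $[m]$ with all weights at most $1/q$. Under the hypothesis of (b), $h$ has error at most $M^{-\sigma}/4$ with respect to every $\mu\in\mathcal K$.

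Put $\beta=M^{-\sigma/4}/2$. Draw $M$ examples independently from $\mu$ and apply Proposition 2.8. By Markov's inequality, its hypothesis holds with probability at least $3/4$. Apply (8) to these $M$ examples with $t=\beta/2$. The right-hand side is at most $1/4$, since $\beta^2M=M^{1-\sigma/2}/4$ and $\ln\Pi_{\mathcal G_M}(2M)=O(M^{1-\sigma}\ln M)$. So, with probability at least $1/2$, the output satisfies
$$\sum_i\mu(i)\,y_ig(x_i)\ge\beta.\tag{10}$$

We run $\kappa=\lfloor2\beta^{-2}\ln m\rfloor+1$ rounds, starting from the uniform distribution $\mu_1$. In round $t$, make $\lceil\log_2(2\ell\kappa/\delta)\rceil$ independent attempts with $\mu=\mu_t$, and let $g_t$ be the output that maximizes the left side of (10). With probability at least $1-\delta/2$, (10) holds in every round for every sign.

Let $\mu_t'(i)$ be proportional to $\mu_t(i)e^{-\beta y_ig_t(x_i)}$. Let $\mu_{t+1}$ minimize the relative entropy $\mathrm{KL}(\mu\|\mu_t')$ over $\mu\in\mathcal K$. It has the form $\mu_{t+1}(i)=\min(1/q,\xi\mu_t'(i))$ for some $\xi$, which can be found by sorting.

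The Pythagorean inequality for relative entropy, Hoeffding's lemma and (10) give, for every $\mu\in\mathcal K$,
$$\mathrm{KL}(\mu\|\mu_{t+1})\le\mathrm{KL}(\mu\|\mu_t')\le\mathrm{KL}(\mu\|\mu_t)+\beta\sum_i\mu(i)\,y_ig_t(x_i)-\frac{\beta^2}2.$$
Suppose that $q$ indices had $y_i\sum_tg_t(x_i)\le0$. Taking $\mu$ uniform on them and summing over $t$ would give $0\le\ln m-\kappa\beta^2/2$, which is false. The majority vote of the $g_t$ therefore makes at most $q-1$ errors. This proves (b).

The output always lies in the class of classifiers formed in this way from $\ell\kappa$ members of $\mathcal G_M$. We have $\ell=O(\ln M)$ and $\kappa=O(M^{\sigma/2}\ln m)$. So the growth function of the error sets of this class satisfies
$$\ln\Pi(2m)\le\ell\kappa\ln\Pi_{\mathcal G_M}(2m)=O(M\ln^2m).$$
By (9), statement (a) holds with probability at least $1-\delta/2$.

Storing or evaluating $\hat h$ costs $O(\ell\kappa M^{1-\sigma})=O(M\ln m)$. Each attempt costs $O(M^3\ln M+M\ln m+mM^{1-\sigma})$, and each update of the distribution costs $O(m\ln m)$. The total is $O\big((M^{3+\sigma}+mM)\ln^3(m/\delta)\big)$. Since $M=O(B^{1+4\sigma})$ and $\sigma=\eta/20$, these costs are within the stated bounds. □

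Theorem 2.3 is the case $q=1$ of Proposition 2.9.

### 2.3. Allowing sample errors and an unknown number of boxes

The selection rule of [15] and the second bound of [3] both allow a classifier to make some errors in exchange for having fewer boxes. Our algorithm can make this trade-off without being told $B$ or the best sample error. It loses a factor $O(B^\eta)$ on the error term.

**Theorem 2.10.** *Fix $n$, $V$ and $\eta\in(0,1)$. There are a constant $c$ and a randomized algorithm which, given $\mathbf z$, $C$ and $\delta\in(0,1)$, uses at most $c\,m^{3+\eta}\ln^5(m/\delta)$ operations and outputs a classifier $\hat h$ with the following property. For every $P$, with probability at least $1-\delta$, for all $B\ge C$ and all $h\in\mathcal R_B$,*
$$\mathrm{er}_P(\hat h)\le cB^\eta E_{\mathbf z}(h)+\frac cm\left(B^{1+\eta}\ln^2m+\ln\frac1\delta\right).$$

By Lemma 2.2, this also applies to $H_B$. The sample error of a nearest-box classifier is at most its margin error in the sense of [3], so the bound remains true with that margin error in place of $E_{\mathbf z}(h)$, for every margin.

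### 2.4. Proof of Theorem 2.10

For large $c$ the bound is trivial when $B>m$, so we may assume that $C\le B\le m$. Run the algorithm of Proposition 2.9 for every pair $(B',q)$ of powers of two with $C\le B'\le2m$ and $1\le q\le m$, using confidence parameter $\delta/(2m)^2$. There are $O(\ln^2m)$ runs, which gives the running time. With probability at least $1-\delta$, statements (a) and (b) hold for all of them. Output the classifier for which the right-hand side of (a) is least.

Suppose that $h\in\mathcal R_B$ makes $e=mE_{\mathbf z}(h)$ errors. Let $B'$ be the least power of two that is at least $B$, and let $M$ be the corresponding parameter. Then $\ell M^\sigma=O(B^\eta)$.

If $8M^\sigma e>m$, the claimed bound is trivial for large $c$. Otherwise, let $q$ be the least power of two that is at least $\max(1,4M^\sigma e)$. Then $q\le m$ and $q-1\le8M^\sigma e$. By (b), the run $(B',q)$ has sample error at most $8\ell M^\sigma E_{\mathbf z}(h)$. Its bound in (a) is therefore at most the bound of the theorem, for a suitable $c$. The classifier selected has a bound no larger than this, which completes the proof.

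## 3. Conclusions

In each fixed dimension, nearest-box classifiers under a polyhedral norm can be learned efficiently from a sample whose size is almost linear in the number of boxes. The dimension affects the constants but not the exponents, and no margin is required. The same holds for decision lists of boxes and for nearest-prototype classifiers under the Manhattan or supremum metric.

The constants grow extremely quickly with $n$ and $1/\eta$, so the algorithm is not practical as it stands. We have not shown that the factor $B^\eta$ can be replaced by a power of $\ln B$, or that the output can itself be a nearest-box classifier. The proof also relies on having a finite set of slopes, and so it does not apply to the Euclidean metric. Lemmas 2.5 and 2.7 involve no geometry, and they may be useful for other classifiers that choose the best of several competing rules.
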